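# Flexible Cross-Iteration Coded Computing for Symmetric Matrices: Asymptotically Optimal Storage Without Stragglers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-iteration coded computing performs $n$ linear iterations in one round of communication, with a storage overhead that grows quickly with $n$. We ask how small this overhead can be when the number of iterations is chosen after encoding and the preprocessing may be nonlinear. We consider exact real computation with a symmetric $N\times N$ iteration matrix, as in gradient descent and accelerated gradient descent for quadratic losses. Suppose that any $K$ workers suffice, that they return $o(N^2)$ numbers in total, and that the stored data and messages are smooth on some open set of inputs. We prove that the storage per worker must be at least $(1-o(1))N^2/K$ as $N,n,K\to\infty$. This is twice the counting bound, and it holds for nonlinear encoders, workers and decoders. Codes built from one offline eigendecomposition attain the bound when there are no stragglers and $K=o(N)$. With any number of stragglers and $K=o(\sqrt N)$, they come within a factor $2+o(1)$ of it. For symmetric matrices with distinct eigenvalues, we also give a code with storage about $N^2/m$ in which two vectors from each of any $4m+n-3$ workers determine all $n$ iterates.**

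## I. Introduction

Haddadpour, Yang, Cadambe and Grover [1] showed that redundant storage lets a master and $P$ workers perform many iterations of a linear algorithm in a single round. Their technique, cross-iteration coded computing (CICC), has a flexible variant in which the number of iterations is decided after the data are encoded. They left open whether the storage and computation overhead of their approach is optimal.

We study the storage question for flexible schemes, with symmetric matrices and nonlinear preprocessing. Our contributions are the following:

- We prove that smooth one-round schemes with subquadratic download need, asymptotically, twice the storage required to describe the matrix. This is our main result. Without stragglers, the factor two is exact.
- We give codes whose recovery threshold is independent of the number of iterations, or additive in it. The threshold of CICC is exponential in it. In the additive code, the workers need not know which iterate is wanted.

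### A. Motivation: Choosing the Number of Iterations After Encoding

Let $\mathbb S$ be the space of real symmetric $N\times N$ matrices. As in [1], the iterates are

$$x^{(t)}=p^{(t)}(A)x+q^{(t)}(A)y,\qquad t=1,\dots,n, \tag{1}$$

where $p^{(t)}$ has degree exactly $t$ and $q^{(t)}$ has degree at most $t$. We take $A\in\mathbb S$. This covers both examples in [1], namely gradient descent and Nesterov's method, where $A=I-2\phi M^TM$.

**Definition 1.** A *flexible one-round scheme* with parameters $(n,K,S,C)$ works as follows, for all $A$ in some nonempty open subset of $\mathbb S$.

1. Offline, worker $i$ stores $s_i(A)\in\mathbb R^S$. The master keeps nothing that depends on $A$.
2. Online, the master broadcasts a query $(t,x,y)$ with $1\le t\le n$. Worker $i$ returns a real vector of fixed length, determined by $s_i(A)$ and the query.
3. The query and the messages of any $K$ workers determine $x^{(t)}$. These $K$ messages contain at most $C$ numbers in total.

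The scheme is *regular* if the stored vectors and messages are $C^\infty$ functions of $(A,x,y)$ on some nonempty open set.

Some regularity is needed, because interleaving digits would store $A$ in one real number. Every semialgebraic scheme is regular, since semialgebraic maps are smooth off a nowhere dense set. This includes every scheme that uses boundedly many arithmetic operations, comparisons and extractions of polynomial roots. In particular, it includes the flexible variant of CICC, with $K$ its threshold for $n$ iterations.

Any $K$ stored vectors determine $A$, so a regular scheme obeys the *counting bound* $KS\ge N(N+1)/2$. When $K=P$, this bound is attained up to rounding in two easier settings. If $n$ rounds are allowed, the workers can split the upper triangle of $A$. If $t$ is known offline and $y=0$, they can split the upper triangle of $p^{(t)}(A)$. We determine the asymptotic cost of requiring one round and flexibility together.

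### B. Contribution: The Cost Is a Factor of Two

**Theorem 1.** *Let $m$ divide $N$. There are regular flexible one-round schemes for symmetric matrices with the following parameters.*

*(a) For $P=K=m$ and every $n$: $KS=\left(1-\frac1{2K}\right)N^2+\frac N2$, and each worker returns one vector in $\mathbb R^N$.*

*(b) For every $n$ and every $P\ge K$: $S=N^2/m+N$, and either $K=2m-1$ with $m$ vectors per worker, or $K=3m-2$ with one vector per worker.*

*(c) For every $P\ge K$, provided no eigenvalue of $A$ has multiplicity above $N/m$: $S=(N+1)N/m$ and $K=4m+n-3$. Each worker returns two vectors, which do not depend on $t$, $p^{(t)}$ or $q^{(t)}$.*

**Theorem 2.** *Every regular flexible one-round scheme satisfies*

$$KS\ \ge\ \left(1-\frac1{\sqrt{2K}}-\frac6{n^{1/3}}\right)N^2-n(2C+N).$$

**Corollary 1.** *Let $N,n,K\to\infty$. Every regular flexible one-round scheme with $C=o(N^2)$ has*

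$$S\ge(1-o(1))\,N^2/K.$$

*If $P=K=o(N)$, some such scheme has $S\le(1+o(1))N^2/K$. If $K=o(\sqrt N)$, then for every $P\ge K$ some such scheme has $S\le(2+o(1))N^2/K$.*

Without stragglers, the optimal storage is therefore asymptotically $N^2/P$. This is the storage of the $n$-round baseline in [1], which does not exploit symmetry.

### C. Related Work

CICC and its precursor [2] build on the codes of [3] for products of several matrices. The recent multivariate codes of [4] reduce the storage for such products, but their thresholds remain exponential in the length of the product. All of these encoders are linear. They are simpler than ours and do not need symmetry.

Theorem 1(a) is the spectral theorem combined with Householder's representation of orthonormal columns. Part (b) applies Lagrange coding [5], [6] to the eigenvectors. We claim no new idea in these two parts. Part (c) uses coefficient extraction as in [1], [3], with interpolation nodes that depend on the data.

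The converse in [6] is a counting argument for linear encoders, and the converses in [7] concern a single product of two matrices. Garg et al. [8] allow arbitrary preprocessing for matrix powering, but bound the number of probes made by a systematic data structure. We know of no earlier bound above the counting bound in the model of Definition 1.

The use of second derivatives in lower bounds for real-valued distributed computation is due to Abelson [9]; see also [10]. There the division of the input among processors is given. Here the scheme chooses an overlapping, nonlinear encoding. Our proof also uses a maximal-rank argument of Flanders [11]. Its use of commuting matrices is in the spirit of Strassen's lower bound for tensor rank [12].

Section II gives the codes, and Section III gives the lower bound.

## II. Spectral Codes

### A. Preliminary Lemma

The following lemma places all the powers of $A$ in consecutive coefficients of one polynomial whose values have low rank.

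**Lemma 1.** *Let $r=N/m$ and $d=2m+n-2$. Suppose that no eigenvalue of $A\in\mathbb S$ has multiplicity above $r$. Then there are vector polynomials $u_1,\dots,u_r$ of degree at most $m-1$, and scalar polynomials $\pi_1,\dots,\pi_r$ of degree $d$, such that $A^t$ is the coefficient of $\zeta^{d-t}$ in*

$$H(\zeta)=\sum_{c=1}^r\pi_c(\zeta)\,u_c(\zeta)u_c(\zeta)^T$$

*for every $t=0,\dots,n$.*

The proof is in the appendix.

### B. Distributed Algorithms

We now prove Theorem 1. Write $A=\sum_{a=1}^mQ_aD_aQ_a^T$, where each $Q_a$ consists of $r=N/m$ orthonormal eigenvectors and each $D_a$ is diagonal. Fix distinct reals $\zeta_1,\dots,\zeta_P$.

*Part (a).* Worker $a$ returns
$$Q_a\big(p^{(t)}(D_a)Q_a^Tx+q^{(t)}(D_a)Q_a^Ty\big),$$
and the master adds the results. The signs of the columns of $Q_a$ do not affect this message. Up to these signs, $Q_a$ consists of the first $r$ columns of a product of $r$ Householder reflections, the $j$th of which is specified by $N-j$ numbers. Including the eigenvalues, the storage is $S=Nr-r(r-1)/2$, as claimed.

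*Part (b).* Let $L_1,\dots,L_m$ be the Lagrange polynomials for the nodes $1,\dots,m$, and let $Q(\zeta)=\sum_aL_a(\zeta)Q_a$. Worker $i$ stores $Q(\zeta_i)$ and all $N$ eigenvalues. The vector polynomials

$$v_a(\zeta)=Q(\zeta)\big(p^{(t)}(D_a)Q(\zeta)^Tx+q^{(t)}(D_a)Q(\zeta)^Ty\big)$$

have degree at most $2m-2$, and $x^{(t)}=\sum_av_a(a)$. If worker $i$ returns every $v_a(\zeta_i)$, then $2m-1$ workers suffice. Alternatively, it can return the value at $\zeta_i$ of $\sum_aL_av_a$. This polynomial has degree at most $3m-3$ and equals $v_a(a)$ at $a$, so $3m-2$ workers suffice.

*Part (c).* Since $\deg H\le4m+n-4$, Lemma 1 shows that the following algorithm is correct.

**Algorithm 1** AllIterates$(A,n,m,x,y)$

1. **Offline:** Worker $i$ stores $u_c(\zeta_i)$ and $\pi_c(\zeta_i)$ for $c=1,\dots,r$.
2. **Online:** Worker $i$ returns $H(\zeta_i)x$ and $H(\zeta_i)y$.
3. **Post-processing:** From any $4m+n-3$ responses, the master interpolates $H(\zeta)x$ and $H(\zeta)y$. It reads off $A^tx$ and $A^ty$ for all $t\le n$ and forms any iterate (1).

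All choices in the three constructions can be made semialgebraically, so the schemes are regular. ∎

### C. Costs

| Scheme | Threshold | Storage per worker | Vectors returned |
|---|---|---|---|
| CICC [1] | $2m^{\lceil n/2\rceil}-1$ | $2\lceil n/2\rceil N^2/m$ | $2$, or $2n$ for all iterates |
| (a), no stragglers | $m$ | at most $N^2/m$ | $1$ |
| (b) | $2m-1$ | $N^2/m+N$ | $m$ |
| (b) | $3m-2$ | $N^2/m+N$ | $1$ |
| (c) | $4m+n-3$ | $(N+1)N/m$ | $2$ for all iterates |

In Algorithm 1, a worker performs $O(N^2/m)$ operations for any $n$. The master may choose the iteration count, step size and momentum after the messages arrive, as long as the resulting iterate has the form (1). No consensus phase is needed. The price of all our codes is one offline eigendecomposition. Like [1], we work in exact arithmetic, and we make no claim about numerical stability.

## III. The Storage Lower Bound

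### A. Motivation

Let $\ell_i$ be the derivative of the encoder $s_i$, and give worker $i$ a scalar $\tau_i$. Consider pairs $(X,Y)$ of perturbations of $A$ such that $\ell_iY=\tau_i\ell_iX$ for every $i$. These are $KS$ equations in about $N^2$ unknowns, so there are many solutions unless $KS$ is at least close to $N^2$.

We show that the solutions are few. Correctness in one round forces them to be nearly block diagonal in a common basis, with $Y$ a scalar multiple of $X$ on each block. The scalar of a large block must depend on some $\tau_i$, and worker $i$ must then store almost all the information in that block.

### B. Preliminary Lemmas

Fix $K$ workers, assume $n\ge2$, and put $R=KS-N(N+1)/2$. For a subspace $\mathcal V\subseteq\mathbb S$, linear maps $\ell_i:\mathbb S\to\mathbb R^S$ and $\tau\in\mathbb R^K$, define

$$\Gamma(\mathcal V,\tau)=\{(X,Y)\in\mathcal V\times\mathcal V:\ \ell_iY=\tau_i\ell_iX\text{ for }i=1,\dots,K\}.$$

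For $\gamma=(X,Y)$ and $\gamma'=(X',Y')$, let $W(\gamma,\gamma')$ be the tuple of matrices

$$W_b=XA^bY'+Y'A^bX-YA^bX'-X'A^bY,\qquad b=0,\dots,n-2.$$

The first lemma turns a nonlinear scheme into a linear constraint.

**Lemma 2.** *Every regular flexible one-round scheme yields a matrix $A\in\mathbb S$ with distinct eigenvalues, linear maps $\ell_1,\dots,\ell_K$, a subspace $\mathcal V\subseteq\mathbb S$ of codimension at most $nC$, and a vector space $\mathcal L$ of dimension at most $R$, such that*
$$W(\gamma,\gamma')\in\mathcal L\quad\text{for all }\tau\text{ and all }\gamma,\gamma'\in\Gamma(\mathcal V,\tau).$$

Next we pass from matrices to their columns. Write $\gamma z=(Xz,Yz)\in\mathbb R^{2N}$. For a space $\Delta$ of pairs, let $\operatorname{col}(\Delta)$ be the span of all $\gamma z$ with $\gamma\in\Delta$ and $z\in\mathbb R^N$. For $o=(u,v)$ and $o'=(u',v')$, define a linear functional on polynomials of degree at most $n-2$ by

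$$\mu(o,o'):\ f\mapsto u^Tf(A)v'-v^Tf(A)u'.$$

A subspace is *defined over* a subfield of $\mathbb R$ if it has a basis, or equivalently defining equations, with entries in that subfield.

**Lemma 3.** *Let $\Gamma\subseteq\mathbb S\times\mathbb S$ be a subspace with $W(\gamma,\gamma')\in\mathcal L$ for all $\gamma,\gamma'\in\Gamma$, where $\dim\mathcal L\le R$. Let $k\ge2$, and let the entries of $z_1,\dots,z_k\in\mathbb R^N$ be algebraically independent over a field over which $\Gamma$ is defined. Put*
$$\Delta=\{\gamma\in\Gamma:\gamma z_1=\dots=\gamma z_k=0\}.$$
*Then the functionals $\mu(o,o')$ with $o,o'\in\operatorname{col}(\Delta)$ span a space of dimension at most $2R/(k(k-1))$.*

Call a subspace $O'\subseteq\mathbb R^{2N}$ *isotropic* if there is a symmetric positive definite matrix $G$ such that $u^TGv'=v^TGu'$ for all $(u,v),(u',v')\in O'$. The next lemma is where we use a large number of iterations.

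**Lemma 4.** *Let $A\in\mathbb S$ have distinct eigenvalues, let $h=\lfloor n/2\rfloor-1\ge1$, and let $\rho>0$. Let $O\subseteq\mathbb R^{2N}$ be a subspace whose functionals $\mu(o,o')$ span a space of dimension at most $\rho$. Then $O$ has an isotropic subspace of codimension at most $2N\rho/h+h$.*

The last lemma is where we use the storage limit of an individual worker.

**Lemma 5.** *Let $\mathcal V'\subseteq\mathbb S$ be defined over a field $\mathbb F\subset\mathbb R$ that contains the coefficients of the $\ell_i$. Let $\tau_1,\dots,\tau_K$ be algebraically independent over $\mathbb F$, and put $\Delta=\Gamma(\mathcal V',\tau)$. If $\operatorname{col}(\Delta)$ has an isotropic subspace of codimension at most $e$, then*

$$\dim\Delta\le N\sqrt{S/2}+\left(\tfrac32e+1\right)N.$$

The proofs of Lemmas 2–5 are in the appendix.

### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The claim is trivial unless $KS\le N^2$ and $n>216$, so assume both. Then $R\le N^2/2$.

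Apply Lemma 2. Let $\mathbb F_0\subset\mathbb R$ be a finitely generated field over which $\mathcal V$ and the $\ell_i$ are defined. For an integer $k\ge2$, choose the $\tau_i$ and the entries of $z_1,\dots,z_k$ to be jointly algebraically independent over $\mathbb F_0$.

Put $\Gamma=\Gamma(\mathcal V,\tau)$. Counting equations gives

$$\dim\Gamma\ge N(N+1)-2nC-KS.$$

The space $\Delta$ of Lemma 3 has codimension at most $2kN$ in $\Gamma$. It equals $\Gamma(\mathcal V',\tau)$, where $\mathcal V'=\{X\in\mathcal V:Xz_j=0\text{ for all }j\}$. Lemma 3 applies with the field $\mathbb F_0(\tau)$, and Lemma 5 applies with $\mathbb F=\mathbb F_0(z_1,\dots,z_k)$. Hence, if $\operatorname{col}(\Delta)$ has an isotropic subspace of codimension at most $e$, then

$$KS+N\sqrt{S/2}\ \ge\ N^2-2nC-2kN-\tfrac32eN. \tag{2}$$

Take $k=\lceil2n^{-1/3}N\rceil+1$. By Lemma 3, we may use $\rho=n^{2/3}/4$ in Lemma 4. Since $3n/8\le h\le n/2$, the resulting $e=2N\rho/h+h$ satisfies

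$$\tfrac32eN\le2n^{-1/3}N^2+\tfrac34nN.$$

Also $2kN\le4n^{-1/3}N^2+4N$, and $N\sqrt{S/2}\le N^2/\sqrt{2K}$. Substituting these bounds in (2), with $4\le n/4$, proves the theorem. ∎

*Proof of Corollary 1.* A scheme for $n$ iterations is also a scheme for
$$n'=\min\{n,\lfloor N/\sqrt{C+N}\rfloor\}$$
iterations. Here $n'\to\infty$ and $n'(2C+N)=o(N^2)$, so Theorem 2 gives the lower bound.

For the upper bounds, use Theorem 1(a) with $m=K$, and the first version of Theorem 1(b) with $m=\lfloor(K+1)/2\rfloor$. Pad the inputs with zeros so that $m$ divides the dimension. The downloads are $O(KN)$ and $O(K^2N)$ respectively, which are $o(N^2)$ in the stated ranges. ∎

**Remark 1.** The constants in Theorem 2 make it useful only for large $n$. However, the counting bound is already unattainable at $n=2$. Let $N,K\to\infty$ and $C=o(N^2)$, and assume $KS\le N^2$. With $k=\lfloor\sqrt{2R}\rfloor+2$, Lemma 3 makes every $\mu(o,o')$ zero. Thus (2) holds with $e=0$, using $G=I$. Writing $R=\kappa^2N^2/2$ with $\kappa\ge0$, we get $\kappa^2+4\kappa\ge1-o(1)$, so $\kappa\ge\sqrt5-2-o(1)$. The storage therefore eventually exceeds the counting bound by more than five percent.

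## IV. Conclusion

For symmetric matrices and regular schemes with subquadratic download, one round and a freely chosen iteration count together cost an asymptotic factor of two in storage when there are no stragglers. With stragglers and $K=o(\sqrt N)$, the factor lies between two and four, and we have not determined it.

The codes show that nonlinear preprocessing removes the exponential threshold of CICC for symmetric matrices. They do not settle the question of [1] for linear encoders. We also leave open the optimal constant for nonsymmetric matrices, and whether $1/\sqrt{2K}$ in Theorem 2 can be replaced by the $1/(2K)$ of Theorem 1(a).

## Appendix: Proofs of Lemmas 1–5

*Proof of Lemma 1.* Sort an orthonormal eigenbasis by eigenvalue and deal it cyclically into $r$ groups. By the multiplicity assumption, the $m$ eigenvalues in each group are distinct.

Let group $c$ have eigenpairs $(\lambda_a,v_a)$, $a=1,\dots,m$. Let $u_c$ be the interpolant with $u_c(\lambda_a)=v_a$, and set

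$$\pi_c(\zeta)=\sum_{a=1}^m\sum_{j=0}^d\lambda_a^j\zeta^{d-j}.$$

Write $u_cu_c^T=\sum_{j=0}^{2m-2}F_j\zeta^j$. For $0\le t\le n$ we have $j+t\le d$ throughout this sum. The coefficient of $\zeta^{d-t}$ in $\pi_cu_cu_c^T$ is therefore

$$\sum_a\sum_jF_j\lambda_a^{j+t}=\sum_a\lambda_a^tv_av_a^T.$$

Summing over the groups gives $A^t$. ∎

*Proof of Lemma 2.* We use a consequence of the constant rank theorem. Suppose that $\Phi$ and $F$ are smooth on a nonempty open set, and that $F$ is constant on the fibers of $\Phi$. Then on a smaller nonempty open set, $F$ is a smooth function of $\Phi$. Indeed, near a point where $d\Phi$ has maximal rank, $\Phi$ is in suitable coordinates a projection followed by an inclusion.

Fix a value of $y$ occurring in the open set of Definition 1. Let $w_i(A,x)$ concatenate the messages of worker $i$ for $t=1,\dots,n$. Put $w=(w_1,\dots,w_K)$, which has at most $nC$ entries, and put $F=(x^{(1)},\dots,x^{(n)})$. Applying the preceding fact $K+1$ times gives, on a nonempty open set,

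$$w_i=f_i(s_i(A),x),\qquad F=\psi(w,x),$$

with $f_i$ and $\psi$ smooth. Choose a point $(A,x_0)$ of this set at which $A$ has distinct eigenvalues. Define

$$\ell_i=ds_i(A),\qquad\mathcal V=\ker d_Aw(A,x_0).$$

Then $\mathcal V$ has codimension at most $nC$.

For this $A$ and for $x$ near $x_0$, put $J_i(x)=\partial_{w_i}\psi\circ\partial_sf_i$. The chain rule gives

$$d_AF[X]=\sum_iJ_i(x)\,\ell_iX,$$

$$d_A^2F[X,Y]=\partial_w^2\psi\big[d_Aw[X],d_Aw[Y]\big]+\sum_i\partial_{w_i}\psi\;\partial_s^2f_i[\ell_iX,\ell_iY]+\sum_iJ_i(x)\,d^2s_i[X,Y].$$

Differentiate both identities with respect to $x$ at $x_0$. If $X,Y\in\mathcal V$, both arguments of $\partial_w^2\psi$ vanish at $x_0$, so that term contributes nothing. Writing $\mathbf p(A)=(p^{(t)}(A))_{t=1}^n$, we obtain

$$d\mathbf p[X]=\sum_iT_i\ell_iX\qquad(X\in\mathbb S), \tag{3}$$

$$d^2\mathbf p[X,Y]=\sum_iB_i(\ell_iX,\ell_iY)+\sum_iT_i\,d^2s_i[X,Y]\qquad(X,Y\in\mathcal V). \tag{4}$$

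Here $T_i=\partial_xJ_i(x_0)$ is a linear map from $\mathbb R^S$ to $(\mathbb R^{N\times N})^n$, and $B_i$ is bilinear.

The space $\mathcal L_1=\sum_i\operatorname{im}T_i$ has dimension at most $KS$. Since $\deg p^{(1)}=1$, equation (3) shows that its projection to the first component contains $\mathbb S$. Its subspace $\mathcal L_0$ of tuples with zero first component therefore has dimension at most $R$.

Let $(X,Y),(X',Y')\in\Gamma(\mathcal V,\tau)$. Both $B_i(\ell_iX,\ell_iY')$ and $B_i(\ell_iY,\ell_iX')$ equal $\tau_iB_i(\ell_iX,\ell_iX')$. Since $d^2p^{(1)}=0$, equation (4) gives

$$d^2\mathbf p[X,Y']-d^2\mathbf p[Y,X']\in\mathcal L_0. \tag{5}$$

For the monomial $A^t$, the corresponding difference is $\sum_{a+b+c=t-2}A^aW_bA^c$. So for $t\ge2$, component $t$ of (5) is a nonzero multiple of $W_{t-2}$ plus a fixed linear function of $W_0,\dots,W_{t-3}$. Thus (5) is the image of $W(\gamma,\gamma')$ under a fixed injective linear map. Take $\mathcal L$ to be the preimage of $\mathcal L_0$. ∎

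*Proof of Lemma 3.* Let $\Gamma_j=\{\gamma\in\Gamma:\gamma z_1=\dots=\gamma z_j=0\}$, with $\Gamma_0=\Gamma$. We first show that

$$\operatorname{col}(\Delta)\subseteq\Gamma_{j-1}z_j,\qquad j=1,\dots,k. \tag{6}$$

The entries of $z_j$ are algebraically independent over a field of definition of $\Gamma_{j-1}$. Hence the rank of $\gamma\mapsto\gamma z$ on $\Gamma_{j-1}$ is maximal at $z=z_j$.

Choose $\gamma_a\in\Gamma_{j-1}$ so that the vectors $\gamma_az_j$ form a basis of $\Gamma_{j-1}z_j$. Suppose that $\gamma z\notin\Gamma_{j-1}z_j$ for some $\gamma\in\Delta$ and some $z$. For small $\varepsilon\ne0$, the vectors $\gamma_a(z_j+\varepsilon z)$ and $\gamma(z_j+\varepsilon z)=\varepsilon\gamma z$ are then independent. This contradicts maximality and proves (6).

Identify a functional with the list of its values on the monomials. For $i<j$, define $\varphi_{ij}:\mathcal L\to\mathbb R^{n-1}$ by $\varphi_{ij}(W)=(z_i^TW_bz_j)_b$. Symmetry of the matrices gives

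$$\varphi_{ij}\big(W(\gamma,\gamma')\big)=\mu(\gamma z_i,\gamma'z_j)+\mu(\gamma z_j,\gamma'z_i). \tag{7}$$

Order the pairs $(i,j)$ first by $j$ and then by $i$. Given $o,o'\in\operatorname{col}(\Delta)$, use (6) to choose $\gamma\in\Gamma_{i-1}$ and $\gamma'\in\Gamma_{j-1}$ with $\gamma z_i=o$ and $\gamma'z_j=o'$. By (7), every earlier map $\varphi_{i'j'}$ vanishes on $W(\gamma,\gamma')$, while $\varphi_{ij}$ takes the value $\mu(o,o')$.

Let $\Lambda$ be the span in the statement. We have shown that the image under $\varphi_{ij}$ of the common kernel of the earlier maps contains $\Lambda$. Hence $\dim\mathcal L\ge\binom k2\dim\Lambda$. ∎

*Proof of Lemma 4.* Let $\Lambda$ be the span of the functionals, and let $\mathcal P$ be the space of polynomials of degree at most $h$. Note that $2h\le n-2$. For a subspace $\Theta\subseteq\Lambda$, put

$$Z(\Theta)=\{f\in\mathcal P:\theta(ff')=0\text{ for all }\theta\in\Theta,\ f'\in\mathcal P\}.$$

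Choose $\Theta$ of largest dimension subject to
$$\dim Z(\Theta)\ge h+1-\frac h\rho\dim\Theta.$$
The zero subspace qualifies, so such a $\Theta$ exists. Since $\dim\Theta\le\rho$, we have $Z(\Theta)\ne0$. By maximality, whenever $\Theta\subsetneq\Theta'\subseteq\Lambda$,

$$\dim Z(\Theta)-\dim Z(\Theta')\ge\frac h\rho(\dim\Theta'-\dim\Theta). \tag{8}$$

We shrink $O$ in steps, starting from $O_0=O$. If some $o\in O_a$ has $\Theta':=\Theta+\mu(o,O_a)\ne\Theta$, set

$$O_{a+1}=\{o'\in O_a:\mu(o,o')\in\Theta\}.$$

This lowers the dimension by exactly $\dim\Theta'-\dim\Theta$.

To bound the total loss, let $\mathcal R_a\subseteq\mathbb R^{2N}$ be the span of the vectors $(f'(A)u',f'(A)v')$ with $f'\in\mathcal P$ and $(u',v')\in O_a$. Write $o=(u,v)$. Each $f\in Z(\Theta)$ gives a functional

$$(u'',v'')\mapsto u^Tf(A)v''-v^Tf(A)u''$$

on $\mathcal R_a$. Its value on a spanning vector is $\mu(o,(u',v'))(ff')$. It therefore vanishes on $\mathcal R_{a+1}$, and it vanishes on all of $\mathcal R_a$ exactly when $f\in Z(\Theta')$. By (8),

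$$\dim\mathcal R_a-\dim\mathcal R_{a+1}\ge\frac h\rho(\dim O_a-\dim O_{a+1}).$$

Since $\dim\mathcal R_0\le2N$, the process stops at a subspace $O''$ of codimension at most $2N\rho/h$. For all $o,o'\in O''$ we then have $\mu(o,o')\in\Theta$.

Take a nonzero $g\in Z(\Theta)$. On $O''$ we have $u^Tg(A)^2v'=v^Tg(A)^2u'$. Let $\Pi$ be the orthogonal projector onto $\ker g(A)$. Its rank is at most $h$, because the eigenvalues of $A$ are distinct. The subspace $\{(u,v)\in O'':\Pi u=0\}$ is isotropic with $G=g(A)^2+\Pi$, and it has the required codimension. ∎

*Proof of Lemma 5.* Let $O=\operatorname{col}(\Delta)$, and let $O'$ be the isotropic subspace, with matrix $G$. Let $\Delta'$ consist of the elements of $\Delta$ whose $N$ columns all lie in $O'$. Its codimension in $\Delta$ is at most $eN$.

For a slope $\beta\in\mathbb R$, put $(\xi_\beta,\eta_\beta)=(1,\beta)$, and put $(\xi_\infty,\eta_\infty)=(0,1)$. For a subspace $U\subseteq\mathbb R^{2N}$, define

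$$U_\beta=\{u\in\mathbb R^N:(\xi_\beta u,\eta_\beta u)\in U\}.$$

*Step 1: Decomposition into blocks.* Isotropy makes the spaces $O'_\beta$ pairwise $G$-orthogonal. Their dimensions $d_\beta$ therefore sum to at most $N$.

For $\gamma=(X,Y)\in\Delta'$, isotropy also gives $XGY=YGX$. The symmetric matrices $G^{1/2}XG^{1/2}$ and $G^{1/2}YG^{1/2}$ thus commute. Diagonalizing them together gives a $G$-orthonormal basis $(u_j)$ with

$$X=\sum_ja_ju_ju_j^T,\qquad Y=\sum_jb_ju_ju_j^T,\qquad\gamma(Gu_j)=(a_ju_j,b_ju_j).$$

Grouping the nonzero terms by the slope $b_j/a_j$, we get

$$\gamma=\sum_\beta(\xi_\beta X_\beta,\eta_\beta X_\beta), \tag{9}$$

where $X_\beta$ is symmetric and its columns lie in $\operatorname{col}(\mathbb R\gamma)_\beta\subseteq O'_\beta$. Applying the $G$-orthogonal projector onto $O'_\beta$ shows that $X_\beta$ is a linear function of $\gamma$.

*Step 2: Exceptional slopes.* The number $\dim U_\beta$ is the nullity of the map $(u,v)\mapsto\eta_\beta u-\xi_\beta v$ on $U$. It equals its minimum at all but finitely many slopes, which we call *exceptional for $U$*. We need three facts.

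(i) If $U$ is defined over a field $\mathbb E$, every finite exceptional slope is algebraic over $\mathbb E$. Indeed, it is a root of a nonzero minor of this map, viewed as a polynomial in $\beta$.

(ii) If $U\subseteq O$ and $\beta$ is not exceptional for $U$, then $\dim U_\beta\le e$. To see this, choose $\beta'$ with $O'_{\beta'}=0$. Then $U_{\beta'}$ embeds in $O/O'$, and $\dim U_\beta\le\dim U_{\beta'}$.

(iii) Every slope exceptional for $O$ is finite and transcendental over $\mathbb F$.

To prove (iii), let $\beta$ be algebraic over $\mathbb F$ or infinite. Put $\mathbb F'=\mathbb F(\beta)$ in the first case and $\mathbb F'=\mathbb F$ in the second. The $\tau_i$ remain algebraically independent over $\mathbb F'$.

Each $\sigma\in GL_2(\mathbb Q)$ acts linearly on pairs, and hence on slopes. The definition of $\Gamma$ gives $\Gamma(\mathcal V',\sigma\tau)=\sigma\Delta$, whose column space is $\sigma O$. The substitution $\tau_i\mapsto\sigma\tau_i$ is an automorphism of the field $\mathbb F'(\tau)$ that fixes $\mathbb F'$. Field automorphisms preserve ranks, so

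$$\dim O_\beta=\dim(\sigma O)_\beta=\dim O_{\sigma^{-1}\beta}.$$

The orbit of $\beta$ under $GL_2(\mathbb Q)$ is infinite. Hence $\beta$ is not exceptional, which proves (iii).

*Step 3: The size of one block.* We claim that for every $\beta$, the map $\gamma\mapsto X_\beta$ on $\Delta'$ has rank at most

$$S'=S+e(e+1)/2.$$

If $\beta$ is not exceptional for $O$, then $d_\beta\le e$ by (ii), and the claim follows.

Otherwise, (i) and (iii) show that $\beta$ is algebraic over $\mathbb F(\tau)$ and transcendental over $\mathbb F$. Take the least $i\ge1$ such that $\beta$ is algebraic over $\mathbb F(\tau_1,\dots,\tau_i)$. By the exchange property of algebraic dependence, $\tau_i$ is algebraic over $\mathbb F(\tau_1,\dots,\tau_{i-1},\beta)$. Since the $\tau_j$ are algebraically independent, $\beta$ must be transcendental over $\mathbb E=\mathbb F(\tau_j:j\ne i)$.

Now let $\Delta^i=\{(X,Y)\in\Delta:\ell_iX=0\}$, which has codimension at most $S$ in $\Delta$. It is cut out of $\mathcal V'\times\mathcal V'$ by the equations $\ell_iX=\ell_iY=0$ and the equations of the other workers. None of these involves $\tau_i$, so $U=\operatorname{col}(\Delta^i)$ is defined over $\mathbb E$. By (i) and (ii), $\dim U_\beta\le e$.

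For $\gamma\in\Delta'\cap\Delta^i$, the columns of $X_\beta$ lie in $U_\beta$. These matrices $X_\beta$ thus lie in a space of dimension at most $e(e+1)/2$. Since $\Delta'\cap\Delta^i$ has codimension at most $S$ in $\Delta'$, the claim follows.

*Step 4: Counting.* By (9), Step 3 and the inequality $\min\{a,b\}\le\sqrt{ab}$,

$$\dim\Delta'\le\sum_\beta\min\left\{S',\frac{d_\beta(d_\beta+1)}2\right\}\le\sum_\beta d_\beta\left(\sqrt{S'/2}+\tfrac12\right)\le N\sqrt{S/2}+\left(\tfrac e2+1\right)N.$$

Adding the codimension $eN$ completes the proof. ∎

## References

[1] F. Haddadpour, Y. Yang, V. Cadambe, and P. Grover, "Cross-iteration coded computing," in *56th Annual Allerton Conference on Communication, Control, and Computing*, 2018.

[2] F. Haddadpour, Y. Yang, M. Chaudhari, V. R. Cadambe, and P. Grover, "Straggler-resilient and communication-efficient distributed iterative linear solver," arXiv:1806.06140, 2018.

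[3] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover, "On the optimal recovery threshold of coded matrix multiplication," arXiv:1801.10292, 2018.

[4] J. Gómez-Vilardebò, "Multivariate polynomial codes for efficient matrix chain multiplication in distributed systems," arXiv:2601.08708, 2026.

[5] Q. Yu et al., "Lagrange coded computing: Optimal design for resiliency, security and privacy," arXiv:1806.00939, 2018.

[6] S. Li, S. M. Mousavi Kalan, Q. Yu, M. Soltanolkotabi, and A. S. Avestimehr, "Polynomially coded regression: Optimal straggler mitigation via data encoding," arXiv:1805.09934, 2018.

[7] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," arXiv:1801.07487, 2018.

[8] S. Garg, S. He, Y. Li, P. A. Papakonstantinou, and X. Yang, "Systematic data structure lower bounds via the query-with-sketch model," arXiv:2609.18024, 2026.

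[9] H. Abelson, "Lower bounds on information transfer in distributed computations," *Journal of the ACM*, vol. 27, 1980.

[10] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *Journal of the ACM*, vol. 40, 1993.

[11] H. Flanders, "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society*, vol. 37, 1962.

[12] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra and its Applications*, vol. 52/53, 1983.
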